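# How Much of an Arbitrary Reference Does Optimal Tracking Require? Sharp Compression Rates for Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracking controller becomes independent of exo-system dynamics if the reference on a moving horizon is made an argument of its Q-function. However, the number of arguments then grows with the horizon. For linear systems the reference can be condensed without loss, whereas for nonlinear systems it has been unknown how much of it must be kept. This paper answers the question for analytic systems of order $n$ near an equilibrium. Let $\varepsilon$ be the accuracy of the control input and $L=\ln(1/\varepsilon)$. We construct $O(L^{n/(n+1)})$ features that suffice for every horizon and can be learned from data, and we prove that this order is necessary for almost every system. The optimal number of features is determined within a factor of $1.45$. The optimal number of bits is determined asymptotically exactly: it is a constant times $L^{(2n+1)/(n+1)}$, and in the small-signal limit the constant depends only on the dimensions and the closed-loop poles of the linearized problem. Features chosen without knowledge of the system, such as a truncated window or spline coefficients, cannot attain the optimal order.

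*Keywords:* Adaptive Dynamic Programming, Optimal Tracking, Preview Control, Nonlinear Systems, Metric Entropy

## 1. Introduction

Tracking controllers based on Reinforcement Learning commonly assume that a time-invariant exo-system generates the reference [2, 3], or they keep one sub-model for each exo-system [4]. Köpf, Westermann, Flad and Hohmann [1] removed this assumption by passing the next $N$ reference values to the Q-function. The price is a Q-function whose dimension grows with $N$. Even in their linear setting, the number of weights is quadratic in $N$.

The known remedies fall into two groups. Methods of the first group describe the reference without regard to the system. One may shorten the window, which causes an exponentially small error (see e.g. [5]), so that $O(L)$ entries give accuracy $\varepsilon=e^{-L}$. One may also replace the window by spline coefficients [6]. Methods of the second group exploit linearity. For a linear system, the reference acts through a single feedforward term and can be condensed to a few numbers [7]. The same structure is present in systems with an exact linear Koopman embedding [8].

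For general nonlinear systems, to our knowledge, neither a representation with $o(L)$ features nor an unbounded lower bound has been available. Thus, it has been unclear what independence of the exo-system really costs.

Our general idea is that optimal trajectories contract. The distant part of the reference therefore matters only through the value function on a very small set. This yields a short description of the reference. To show that no description is much shorter, we compute the rate at which the map from references to control laws contracts volumes of each dimension.

The contributions are:

- An explicit representation with $O(L^{n/(n+1)})$ features for every horizon, which can be learned from $O(L^{n+m})$ transitions of an unknown system with $m$ inputs.
- For almost every system, a matching lower bound, the optimal number of features within a factor of $1.45$, and the exact asymptotic number of bits (Theorem 2). A generic quadratic nonlinearity already attains these bounds.
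- A proof that exact optimality generically requires almost the whole window of [1], and that system-independent features cannot improve on the order $L$.

Taylor polynomials as terminal costs were analyzed for stabilization by Kunisch and Pfeiffer [9], and Theorem 1 adapts their mechanism to a moving expansion point. Metric entropy as a measure of complexity for linear systems is studied in [10]. Nonexistence results for finite-dimensional filters [11] are a qualitative counterpart of our lower bound. Our proofs use power series in the manner of Al'brekht [12], singular values of composition operators as in [13], Yomdin's covering method [14], and the Borsuk–Ulam argument for nonlinear widths [15].

Section 2 states the problem and Section 3 analyzes the Q-function. Section 4 constructs the features and proves the main result. Consequences are discussed in Section 5, and Section 6 concludes.

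## 2. Problem Definition

Consider the system
$$x_{t+1}=f(x_t,u_t)=Ax_t+Bu_t+\omega(x_t)+g(x_t,u_t) \tag{1}$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. Here, $\omega$ is a homogeneous quadratic map, and $g$ is real-analytic near the origin with $g(0)=0$ and $Dg(0)=0$. Every analytic system with an equilibrium at the origin has this form.

The output $Cx_t\in\mathbb R^p$, $p\le n$, should follow a reference $r=(r_0,r_1,\dots)$ optimally w.r.t.
$$J=\sum_{t\ge0}\gamma^t\ell(x_t,u_t,r_t),\qquad \ell(x,u,r_t)=\tfrac12|Cx-r_t|^2+\tfrac12u^\top Ru,$$
where $R\succ0$ and $0<\gamma<1$. As in [1], the reference is arbitrary on a horizon $N$ and zero afterwards:
$$\mathcal R_N=\{r:\ \|r\|_\infty\le\delta,\ r_j=0\text{ for }j>N\}.$$
We write $\sigma r=(r_1,r_2,\dots)$.

**Assumption 1.** The discounted Riccati equation of the linearized problem has a solution with stable closed loop. That is, there are $P\succeq0$ and $K$ with
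$$P=C^\top C+K^\top RK+\gamma F^\top PF,\qquad RK=\gamma B^\top PF,\qquad F=A-BK, \tag{2}$$
and the eigenvalues $\lambda_1,\dots,\lambda_n$ of $F$ lie in the open unit disc.

Since $A=(I+\gamma BR^{-1}B^\top P)F$, these poles are nonzero if $A$ is invertible. *Almost every system* means that $n,m,p,R,\gamma$ and $g$ are arbitrary but fixed, and that $(A,B,C,\omega)$ satisfies Assumption 1 and avoids a Lebesgue null set. The choice $g=0$ is allowed.

States and inputs are restricted to small balls $X$ and $U$, which are fixed in Lemma 1. Let $\pi(x;r)$ be the optimal first input. As in [1, 6, 7], the controller receives the state and a description $E(r)$ of the reference.

**Definition 1.** A feature map $E$ on $\mathcal R_N$ is *$\varepsilon$-accurate* if some function $\hat\pi$ satisfies
$$|\hat\pi(x,E(r))-\pi(x;r)|\le\varepsilon\qquad\text{for all }x\in X,\ r\in\mathcal R_N .$$
Let $d_N(\varepsilon)$ be the least $d$ for which a continuous $\varepsilon$-accurate map into $\mathbb R^d$ exists. Let $H_N(\varepsilon)$ be the natural logarithm of the least number of values of an arbitrary $\varepsilon$-accurate map.

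Both $E$ and $\hat\pi$ may depend on the system, and no regularity is required of $\hat\pi$. The number $H_N/\ln2$ counts the bits that the controller needs about the reference. Equivalently, $e^{H_N}$ is the size of the smallest bank of feedback laws that serves all references.

**Problem 1.** Determine the growth of $d_N(\varepsilon)$ and $H_N(\varepsilon)$ for long horizons as $L=\ln(1/\varepsilon)\to\infty$.

Constants $c$ and $O(\cdot)$ may depend on the system and on fixed tolerances, but never on $N$, $\varepsilon$ or $r$.

## 3. Reference-Dependent Q-Function for Nonlinear Systems

With the optimal cost $V(x;r)$, define
$$Q(x,u;r)=\ell(x,u,r_0)+\gamma V(f(x,u);\sigma r),\qquad \varphi(x;r)=f(x,\pi(x;r)).$$
Let $\varphi_t=\varphi(\cdot\,;\sigma^tr)$ and $\varphi_{s,t}=\varphi_{t-1}\circ\dots\circ\varphi_s$, where $\varphi_{s,s}$ is the identity. The $l$-th row of $C$ is denoted by $C_l$.

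**Lemma 1.** In suitable real state coordinates, there are $\mu\in(0,1)$, $\delta_0\in(0,1]$ and closed balls $X=\{|x|\le\rho\}$ and $U$ about the origin with the following properties. The functions $V$ and $\pi$ are bounded and holomorphic for complex sequences $\|r\|_\infty<2\delta_0$ and for $x$ in a complex neighborhood of $f(X\times U)$ and of $\mathcal X=\{x\in\mathbb C^n:|x|\le4\sqrt n\rho\}$. Furthermore:

1. For real data with $x\in X$, $Q$ is uniformly strongly convex on $U$ and attains its minimum $V$ at the interior point $\pi$.
2. The map $\varphi(\cdot\,;r)$ is $\mu$-Lipschitz on $\mathcal X$, and $|\varphi(0;r)|\le(1-\mu)\rho/2$.
3. We have $\varphi(x;r)=Fx+O(|x|^2+\|r\|_\infty)$. For $j\ge1$,
$$\frac{\partial\pi}{\partial r_{j,l}}(x;r)=\gamma^j\,Q_{uu}^{-1}f_u^\top\,\nabla y_{j,l}(\varphi_0(x)),\qquad y_{j,l}=C_l\,\varphi_{1,j}, \tag{3}$$
where $Q_{uu}^{-1}$ and $f_u$ are evaluated at $(x,\pi(x;r))$ and are bounded on $\mathcal X$.
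4. Fix a small complex polydisc $\mathcal P$ about the origin beforehand. If $f$ is replaced by a real polynomial $\hat f$ sufficiently close to $f$ on $\mathcal P$, then holomorphy and items 1 and 2 persist with the same constants, and $\pi$ changes by $O(\sup_{\mathcal P}|\hat f-f|)$.

*Proof.* See Appendix A. ∎

From now on, $\delta\le\delta_0$. By (3), setting $r_j=0$ for all $j>N'$ changes $\pi$ by $O(\gamma^{N'})$.

**Note 1.** By item 1, $Q-V$ lies between two positive multiples of $|u-\pi|^2$. The excess cost of a trajectory is $\sum_t\gamma^t(Q-V)$. Accuracy $\varepsilon$ is therefore equivalent, up to constants, to a worst-case excess cost of $\varepsilon^2$. In particular, our lower bounds apply to every approximation $\hat Q(x,u,E(r))$ with uniform error $\varepsilon^2$.

We will also use the following estimate. Let $y$ be holomorphic and $O(1)$ on $\mathcal X$, with $|y|\le\varepsilon$ on $X$. Then
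$$|\partial^\beta y|\le\varepsilon\, e^{O((1+|\beta|)\ln L)}\quad\text{on }X,\qquad|\beta|\le L. \tag{4}$$
To see this, truncate the Taylor series at a degree $O(L)$ that makes the remainder at most $\varepsilon$ for complex $|x|\le2\rho$. Apply Markov's inequality to the polynomial and Cauchy's estimate to the remainder.

## 4. Tracking Based on a Compressed Reference

### 4.1. Parametrization of the Reference

Let
$$k=\lceil L^{1/(n+1)}\rceil,\qquad M=\Big\lceil\frac{3L}{k\ln(1/\mu)}\Big\rceil,\qquad \bar x=\varphi_{0,M}(0).$$
Let $\hat V$ be the Taylor polynomial of degree $k$ of $V(\cdot\,;\sigma^Mr)$ at $\bar x$. The features are
$$E(r)=\big(r_1,\dots,r_{M-1},\ \bar x,\ \text{coefficients of }\hat V\big). \tag{5}$$
Given $x_0$ and $E(r)$, the controller applies the first input of a minimizer of
$$\sum_{t<M}\gamma^t\ell(x_t,u_t,r_t)+\gamma^M\hat V(x_M)\quad\text{subject to (1)},\ x_t\in X,\ u_t\in U,\ |x_M-\bar x|\le\mu^M\rho. \tag{6}$$
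The value $r_0$ only adds a constant and is not needed.

**Theorem 1.** Under Assumption 1, the features (5) with the controller (6) are $\varepsilon$-accurate for all small $\varepsilon$ and all $N$. Hence $d_N(\varepsilon)=O(L^{n/(n+1)})$.

*Proof.* The map $E$ is continuous and has $p(M-1)+n+\binom{n+k}{n}=O(L^{n/(n+1)})$ components. By item 2 of Lemma 1, the optimal trajectory is feasible for (6). On the terminal set, Cauchy's estimate gives
$$|\hat V-V(\cdot\,;\sigma^Mr)|=O(\mu^{M(k+1)})=O(\varepsilon^3).$$
A minimizer of (6), continued optimally after time $M$, thus costs at most $V(x_0;r)+O(\varepsilon^3)$. Its first input $\hat u$ satisfies $Q(x_0,\hat u;r)-V(x_0;r)=O(\varepsilon^3)$. Strong convexity yields $|\hat u-\pi|=O(\varepsilon^{3/2})$. ∎

### 4.2. Learning Algorithm

Suppose that $f$ is unknown, but that noise-free transitions can be measured at chosen pairs $(x,u)$. Let $f$ be bounded and holomorphic on the closed polydisc of radius $10a$, and let $\mathcal P$ have radius $a$. We take $a$ and the constants of Lemma 1 as given.

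**Algorithm 1** (Compressed-reference tracking controller).

1. Measure $f$ on a tensor grid in $[-a,a]^{n+m}$ with $\lceil cL\rceil$ nodes per axis, and form the polynomial interpolant $\hat f$.
2. At each time step, compute the features (5) of the current window for $\hat f$.
3. Solve (6) for $\hat f$ and apply the first input.

**Corollary 1.** For a suitable $c$ and small $\varepsilon$, Algorithm 1 is $\varepsilon$-accurate for every $N$. It uses $O(L^{n+m})$ transitions and no excitation of the reference.

*Proof.* In the Newton expansion of $f$, the divided difference of order $\beta$ is $O((9a)^{-|\beta|})$ by Cauchy's formula. The corresponding basis polynomial is at most $(2a)^{|\beta|}$ on $\mathcal P$. Hence $\sup_{\mathcal P}|\hat f-f|\le\varepsilon^2$ for large $c$. By item 4 of Lemma 1, the proof of Theorem 1 applies to $\hat f$, and the two optimal laws differ by $O(\varepsilon^2)$. ∎

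### 4.3. Optimality Analysis

Let $A$ be invertible and put $\chi_a=-\ln|\lambda_a|$. Define
$$d_*=\frac{\big(\frac{n+1}{n}\,pL\big)^{n/(n+1)}}{(n!\,\chi_1\cdots\chi_n)^{1/(n+1)}},\qquad H_*=\frac{n+1}{2n+1}\,L\,d_* . \tag{7}$$
These quantities arise from the function
$$\Gamma(i)=\frac{n^2\,\kappa}{(n+1)(2n+1)\,p}\;i^{2+1/n},\qquad\kappa=(n!\,\chi_1\cdots\chi_n)^{1/n},$$
through the identities $\Gamma'(d_*)=L$ and $\max_{i\ge0}\,(iL-\Gamma(i))=H_*$. The constant $\kappa$ comes from the lattice point count
$$\#\{\alpha\in\mathbb N_0^n:\ \alpha\cdot\chi\le s\}\sim(s/\kappa)^n\qquad(s\to\infty). \tag{8}$$

Expand $\pi(x;r)=\sum_\beta\pi_\beta(r)(x/\rho)^\beta$, where $\pi_\beta=O(2^{-|\beta|})$ by Lemma 1. Let $\mathcal J(r)$ be the Jacobian of the components of all $\pi_\beta$ w.r.t. the entries $r_{j,l}$, $j\ge1$.

The analysis has three steps. First, we bound the $i\times i$ minors of $\mathcal J$ from above by roughly $e^{-\Gamma(i)}$. Second, we show that almost every system attains this bound. Finally, we convert minors into numbers of features and bits.

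**Lemma 2.** Let $A$ be invertible and $\eta\in(0,1)$. There are $\delta_1,c>0$ such that, for $\|r\|_\infty\le\delta_1$, every $i\times i$ minor of $\mathcal J(r)$ has modulus at most $\exp(c-(1-\eta)\Gamma(i))$.

*Proof.* See Appendix B. ∎

**Lemma 3.** For almost every system and all large $i$, the matrix $\mathcal J(0)$ has an $i\times i$ minor of modulus at least $\exp(-(1+o(1))\Gamma(i))$. This minor uses only rows with $|\beta|=O(i^{1/n})$ and columns with $j\le i/p+O(i^{1-1/n})$.

*Proof.* See Appendix C. ∎

**Lemma 4.** Let $\Psi:[-1,1]^D\to\mathbb R^{D'}$ be polynomial of degree at most $\nu\ge1$, and let $Z=2DD'\nu$. Let $v_i$ be the largest modulus of an $i\times i$ Jacobian minor on the cube, with $v_0=1$. Distances refer to the maximum norm. For an absolute constant $c$ and every $\varepsilon>0$:

- (a) The image has an $\varepsilon$-net with at most $Z^{cD}\max_{i\le D}v_i\varepsilon^{-i}$ points.
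- (b) For each $i$, a cover of the image by sets of diameter at most $\varepsilon$ has at least $Z^{-cD}v_i\varepsilon^{-i}$ members.
- (c) If $i\ge1$ and $v_i>0$, every continuous map from the cube to $\mathbb R^{i-1}$ takes the same value at two points whose images under $\Psi$ are at least $Z^{-c}v_i/v_{i-1}$ apart.

*Proof.* See Appendix D. ∎

We can now state the main result.

**Theorem 2 (Optimal compression of the reference).** For almost every system and every $\eta>0$, there is $\delta_1>0$ with the following property. For each $\delta\in(0,\delta_1]$, all sufficiently small $\varepsilon$ and all $N\ge2d_*/p$,
$$(1-\eta)H_*\ \le\ H_N(\varepsilon)\ \le\ (1+\eta)H_*, \tag{9}$$
$$(1-\eta)d_*\ \le\ d_N(\varepsilon)\ \le\ (1+\eta)(n+1)^{1/(n+1)}d_* . \tag{10}$$
Here, $(n+1)^{1/(n+1)}<1.45$ for all $n$. The upper bound in (9) holds for all $N$ and for every system that satisfies Assumption 1 with invertible $A$.

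*Proof.* It suffices to obtain relative errors that tend to zero with $\eta$. Take $\delta_1\le\delta_0$ from Lemma 2.

*Reduction to a polynomial map.* Choose $c_1$ so large that discarding the entries $r_j$ with $j>c_1L$ and the Taylor terms with $|\beta|>c_1L$ changes $\pi$ on $X$ by at most $\varepsilon^2$. Put $N_1=\min(N,\lceil c_1L\rceil)$. For a degree $k=O(L)$ chosen below, consider the map
$$(r_1,\dots,r_{N_1})/\delta\ \longmapsto\ (\pi_\beta(r))_{|\beta|\le k},$$
with all other entries of $r$ equal to zero. Let $\Psi$ be its Taylor polynomial of degree $\lceil L^4\rceil$.

By holomorphy on $\|r\|_\infty<2\delta_0$, the two maps and their first derivatives differ by $O(e^{-L^3})$ on the cube. As $D=pN_1=O(L)$, their minors differ by $O(e^{-L^3/2})$. Lemma 2 gives
$$v_i\le\exp(c-(1-\eta)\Gamma(i))+O(e^{-L^3/2}). \tag{11}$$
Moreover, $Z=L^{O(1)}$, so $\ln Z^{cD}=O(L\ln L)=o(H_*)$.

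*Upper bound in (9).* Take $k=\lceil c_1L\rceil$ and apply Lemma 4(a) with $\varepsilon/(4D')$ in place of $\varepsilon$. Choose one reference for each point of the net. The optimal laws of these references approximate every $\pi(\cdot\,;r)$ within $\varepsilon$ on $X$. The last term of (11) is negligible because $i=O(L)$. Hence
$$H_N(\varepsilon)\le\max_i\big\{i(L+O(\ln L))-(1-\eta)\Gamma(i)\big\}+o(H_*)=(1+O(\eta))H_* .$$

*Lower bounds.* Take $k=\lceil c_2d_*^{1/n}\rceil$ with large $c_2$. For $d_*/2\le i\le d_*$, the rows and columns in Lemma 3 are then available. Rescaling the reference multiplies a minor by $\delta^i=e^{-o(\Gamma(i))}$. Together with (11), this gives
$$|\ln v_i+\Gamma(i)|\le2\eta\,\Gamma(i),\qquad d_*/2\le i\le d_* . \tag{12}$$

Suppose that an $\varepsilon$-accurate feature map takes the same value at two references. Their optimal laws differ by at most $2\varepsilon$ on $X$. By (4) and $k\ln L=o(L)$, their images under $\Psi$ are at most $\varepsilon^{1-o(1)}$ apart. Lemma 4(b) with $i=\lfloor d_*\rfloor$ therefore yields
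$$H_N(\varepsilon)\ge d_*L-(1+2\eta)\Gamma(d_*)-o(H_*)=(1-O(\eta))H_* .$$

For the number of features, let $\zeta=\eta^{1/3}$, $i_1=\lfloor(1-2\zeta)d_*\rfloor$ and $i_2=\lfloor(1-\zeta)d_*\rfloor$, with $\eta$ small. Averaging over $i_1<i\le i_2$ and using (12), we find an index $i$ in this range with
$$\ln\frac{v_{i-1}}{v_i}\le\frac{\Gamma(i_2)-\Gamma(i_1)+4\eta\Gamma(d_*)}{i_2-i_1}\le\Gamma'(i_2)+O(\zeta^2)L\le(1-\zeta/2)L .$$
By Lemma 4(c), a continuous map with fewer than $i$ components identifies two references whose images are at least $\varepsilon^{1-\zeta/2}L^{-O(1)}$ apart. Such a map is not $\varepsilon$-accurate. Thus $d_N(\varepsilon)\ge i>(1-2\zeta)d_*$.

*Upper bound in (10).* This follows from (5) when the terminal cost is expanded in coordinates adapted to the individual poles. The details are given in Appendix E. ∎

## 5. Results

We now compare the optimal representation with those used in the literature. Table 1 summarizes the outcome.

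**Table 1.** Number of features. The middle column refers to long horizons.

| Setting | Accuracy $\varepsilon=e^{-L}$ | Exact control |
|---|---|---|
| Linear system | at most $m$ | at most $m$ |
| Almost every nonlinear system | order $L^{n/(n+1)}$ | $(1-o(1))\,pN$ |
| Features independent of the system | order $L$ | order $N$ |

### 5.1. Exact Tracking

For a linear system, (A.2) gives the familiar law
$$\pi(x;r)=-Kx+\gamma G^{-1}B^\top\sum_{j\ge1}(\gamma F^\top)^{j-1}C^\top r_j,\qquad G=R+\gamma B^\top PB. \tag{13}$$
Hence $d_N(0)\le m$ and $H_N(\varepsilon)\le mL+O(1)$. An arbitrarily small generic perturbation destroys this property.

**Corollary 2.** For almost every system, $pN-O(N^{1-1/n})\le d_N(0)\le pN$.

*Proof.* The upper bound is attained by $(r_1,\dots,r_N)$. Lemma 3 provides a nonzero minor of size $i=pN-O(N^{1-1/n})$ within the first $N$ time steps. By the inverse function theorem, $r\mapsto\pi(\cdot\,;r)$ is injective on a small $i$-dimensional ball. An exact feature map is injective there as well. By the Borsuk–Ulam theorem, it has at least $i$ components. ∎

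### 5.2. Features Independent of the System

Let $n=m=p=1$. Consider the linear systems given by (2) with $K=C=1$ and $F\in[1/4,1/2]$, that is, $P=(1+R)/(1-\gamma F^2)$, $B=R/(\gamma PF)$ and $A=F+B$.

**Lemma 5.** If one continuous map $E:\mathcal R_N\to\mathbb R^d$ is $\varepsilon$-accurate for all of these systems, then $d\ge\min(N,cL)$ for small $\varepsilon$. This holds even though $\hat\pi$ may depend on the system.

*Proof.* Let $d<N$. The Borsuk–Ulam theorem gives a reference supported on the times $1,\dots,d+1$ with $\|r\|_\infty=\delta$ and $E(r)=E(-r)$. By (13), the polynomial $\sum_jr_jz^{j-1}$ is $O(\varepsilon)$ on $[\gamma/4,\gamma/2]$. The coefficients of a polynomial of degree at most $d$ are bounded by $c^{d+1}$ times its maximum on this interval. Thus $\delta=O(c^{d+1}\varepsilon)$. ∎

### 5.3. Discussion

Corollary 2 shows that the full window of [1], although redundant for a linear system, is asymptotically minimal for exact nonlinear tracking. If errors of size $e^{-cN}$ are accepted, which is what cutting off the reference at $N$ already entails, then $O(N^{n/(n+1)})$ features suffice. By Lemma 5, this gain requires features that are fitted to the system. A fixed basis as in [6] can be efficient for a restricted class of references, but not for arbitrary ones.

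The limits of the analysis should also be stated. The results are local, they assume analytic noise-free dynamics, and they are asymptotic in $\varepsilon$. The size of the nonlinearity does not appear in (7), but it affects how small $\varepsilon$ must be. The lower bounds exclude a null set, which contains the linear systems, and we give no test for membership in it. We count the arguments of the controller and not the effort of computing them. Finally, the factor $(n+1)^{1/(n+1)}$ in (10) remains open.

## 6. Conclusion

We determined how much an optimal tracking controller must know about a reference that follows no exo-system. For almost every analytic system, the answer is of order $L^{n/(n+1)}$ in features and of order $L^{(2n+1)/(n+1)}$ in bits. The constant for the bits is given exactly by the linearized closed loop. A short window combined with a polynomial terminal cost attains the optimal order of features and can be learned from a number of transitions that is independent of the horizon.

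## Appendix A. Proof of Lemma 1

The optimality system is
$$x_{t+1}=f(x_t,u_t),\qquad Ru_t+\gamma f_u^\top q_{t+1}=0,\qquad q_t=C^\top(Cx_t-r_t)+\gamma f_x^\top q_{t+1}. \tag{A.1}$$
Collect the nonlinear terms and the reference in forcing terms $b^1,b^2,b^3$:
$$x_{t+1}=Ax_t+Bu_t+b^1_t,\quad Ru_t+\gamma B^\top q_{t+1}=b^2_t,\quad q_t=C^\top Cx_t+\gamma A^\top q_{t+1}+b^3_t .$$
Put $s=q-Px$, $w=u+Kx$ and $G=R+\gamma B^\top PB$. By (2), these equations are equivalent to
$$\begin{aligned}
s_t&=\gamma F^\top s_{t+1}+b^3_t+K^\top b^2_t+\gamma F^\top Pb^1_t,\\
Gw_t&=-\gamma B^\top s_{t+1}+b^2_t-\gamma B^\top Pb^1_t,\\
x_{t+1}&=Fx_t+Bw_t+b^1_t .
\end{aligned} \tag{A.2}$$
For given $x_0$ and bounded forcing, this triangular system has exactly one bounded solution. Hence the linearization of (A.1) at zero is invertible on $\ell^\infty$.

The holomorphic implicit function theorem gives a unique small bounded solution of (A.1). It depends holomorphically on $x_0$, on $r\in\ell^\infty$, and on $f$ as a bounded holomorphic map on $\mathcal P$. By uniqueness, it is real for real data, and its shift is the solution for $(x_1,\sigma r)$.

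Define $\pi=u_0$ and $V=\sum_t\gamma^t\ell(x_t,u_t,r_t)$, with $\ell$ extended as a polynomial. Then $V=Q(x,\pi;r)$. By (A.1), the differential of the $t$-th stage cost is
$$q_t^\top dx_t-\gamma q_{t+1}^\top dx_{t+1}+(r_t-Cx_t)^\top dr_t .$$
Summation gives $\nabla_xV=q_0$ and $\nabla_{r_t}V=\gamma^t(r_t-Cx_t)$. It follows that
$$Q_u(x,\pi;r)=0,\qquad \partial Q/\partial r_{j,l}=\gamma^j\big(r_{j,l}-y_{j,l}(f(x,u))\big).$$
Differentiating the first identity w.r.t. $r_{j,l}$ proves (3).

At the origin, (A.2) gives $\varphi_x=F$, $V_{xx}=P$ and $Q_{uu}=G\succ0$. Choose coordinates with $\|F\|_2<\mu<1$. Then choose $U$, $\rho$, $\delta_0$ and the admissible size of $\hat f-f$ sufficiently small, in this order. The stated bounds follow by continuity and holomorphy. In particular, $Q\ge V$ on $X\times U$, with equality only at $u=\pi$. Summing this inequality along any admissible trajectory shows that $V$ is the optimal cost and $\pi$ the optimal law. ∎

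## Appendix B. Proof of Lemma 2

Let $\tau_a=|\lambda_a|^{1-\eta/2}$ and $|\lambda_a|<\tau_a'<\tau_a$. Choose complex linear coordinates in which $F$ is triangular with small off-diagonal entries. By item 3 of Lemma 1, there are a small polydisc $\mathbb D$ and $\delta_1>0$ with the following property. After scaling $\mathbb D$ to unit radii, every $\varphi_t$ maps $\mathbb D$ into the polydisc with radii $\tau_a'$.

Consider $\mathcal K_ty=y\circ\varphi_t$ on the Hardy space $H^2(\mathbb D)$, in which the monomials are orthonormal. This operator is the diagonal operator $z^\alpha\mapsto\tau^\alpha z^\alpha$, followed by composition with $\operatorname{diag}(\tau)^{-1}\varphi_t$. The second factor is uniformly bounded, since that map takes values in a fixed compact subset of $\mathbb D$. Therefore, the exterior powers satisfy
$$\|\wedge^\nu\mathcal K_t\|\le c^\nu e^{-(1-\eta/2)\Sigma(\nu)}, \tag{B.1}$$
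where $\Sigma(\nu)$ is the sum of the $\nu$ smallest values $\alpha\cdot\chi$. By (8), $\Sigma(\nu)\sim\frac{n}{n+1}\kappa\,\nu^{1+1/n}$.

Reduce $\delta_1$ and fix $t_0$ such that $\varphi_{1,t_0}(\mathcal X)\subset\frac12\mathbb D$. The entries of $\mathcal J$ are uniformly bounded, and only $O(1)$ columns have $j<t_0$. Laplace expansion along these columns costs a factor $i^{O(1)}$ and reduces $i$ by $O(1)$. We may thus assume that all selected columns have $j\ge t_0$.

By (3), the entry in a given row and in column $(j,l)$ is $\gamma^j$ times a linear functional applied to $C_l\varphi_{t_0,j}$. This functional does not depend on the column, and it is uniformly bounded on $H^2(\mathbb D)$. Let $Y_t$ be the exterior product of the functions $C_l\varphi_{t,j}$ over the selected columns with $j\ge t$. The minor is at most $c^i\|Y_{t_0}\|$.

If $\nu_t$ selected columns have $j>t$, then $i-pt\le\nu_t\le i$ and
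$$\|Y_t\|\le c\,\|\wedge^{\nu_t}\mathcal K_t\|\,\|Y_{t+1}\| .$$
Apply this for $t_0\le t\le i/p$. The remaining exterior product has norm at most $c^i$, because all functions $C_l\varphi_{t,j}$ are uniformly bounded. By (B.1), the logarithm of the modulus of the minor is at most
$$O(i^2)-(1-\eta/2)\sum_{t_0\le t\le i/p}\Sigma(i-pt)=-(1-\eta/2+o(1))\,\Gamma(i).$$
The finitely many small values of $i$ are absorbed into the constant. ∎

## Appendix C. Proof of Lemma 3

We evaluate a determinant explicitly for one complex, uncontrolled system and then transfer the estimate to almost all real systems. The following lemma provides the transfer.

**Lemma 6.** Let $\Omega\subset\mathbb C^s$ be open and connected. Let $\psi_1,\psi_2,\dots$ be holomorphic on $\Omega$, and let $w_\nu\ge1$. Suppose that $|\psi_\nu|\le e^{O(w_\nu)}$ on each compact set, and that $\max_{\Omega_0}|\psi_\nu|\ge1$ for a fixed compact set $\Omega_0\subset\Omega$. Then, at almost every point of $\Omega\cap\mathbb R^s$,
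$$|\psi_\nu|\ge e^{-O(w_\nu\ln(\nu+1))}\quad\text{for all }\nu,$$
with a constant depending on the point.

*Proof.* Take a closed real ball of radius $\varrho$ such that the concentric complex ball of radius $20\varrho$ lies in $\Omega$. A real ball is not pluripolar. The two-constants theorem [16, Section 4.5] therefore bounds $\max_{\Omega_0}|\psi_\nu|$ by a fixed weighted geometric mean of the maxima on the real ball and on a larger compact set. So the maximum on the real ball is at least $e^{-O(w_\nu)}$.

Cartan's estimate [17, Chapter I, Theorem 11] states the following. If $\psi$ is holomorphic with $|\psi|\le M$ on $|z|\le2eR$, if $\psi(0)=1$ and if $0<\xi\le1$, then $\ln|\psi|\ge-(2+\ln\frac{3e}{2\xi})\ln M$ on $|z|\le R$, outside discs whose radii sum to at most $4\xi R$.

Apply this with $R=2\varrho$ and $\xi=\nu^{-2}$ on the complexification of each real line through the maximizer. By polar coordinates, the asserted bound fails on a subset of the ball of measure $O(\nu^{-2})$. The Borel–Cantelli lemma completes the proof, since each $\psi_\nu$ is nonzero almost everywhere. ∎

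### C.1. Parametrization of the systems

Fix the number of conjugate pole pairs. Let $\theta\in\mathbb R^n$ list the real poles and the real and imaginary parts of the pairs. Then $\theta\mapsto\lambda$ extends to a linear automorphism of $\mathbb C^n$. With $\Lambda=\operatorname{diag}(\lambda)$, the real canonical form is $T_0\Lambda T_0^{-1}$ for a constant complex matrix $T_0$.

We use $\theta$ and $z=(T,K,C,\omega)$ as free parameters. Set $S=TT_0$ and $F=S\Lambda S^{-1}$. Let $P$ solve the first equation of (2), and put
$$B=\gamma^{-1}P^{-1}F^{-\top}K^\top R,\qquad A=F+BK .$$
Then (2) holds. We also allow complex $z$ for which $T$, $P$ and $G$ are invertible.

It suffices to prove the lemma for almost all real $(\theta,z)$. Indeed, $(\theta,T)\mapsto F$ is a submersion when the poles are distinct. The map $(F,K,C)\mapsto(A,B,C)$ is smooth between spaces of equal dimension, so it sends null sets to null sets. The systems with singular $F$ or $P$ form a null set as well. In the first case $A$ is singular. In the second case, (2) shows that $\ker P$ is an unobservable subspace of $(A,C)$.

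For almost every $\theta$, there is $c>0$ such that
$$|\lambda^\alpha-\lambda^{\alpha'}|\ge c\,|\lambda^\alpha|\,|\alpha-\alpha'|^{-n-1}\qquad(\alpha\ne\alpha'). \tag{C.1}$$
To see this, let $\nu=\alpha'-\alpha$. Either $\ln|\lambda^\nu|$ is a nonzero integer linear form in the independent logarithmic moduli, or $\arg\lambda^\nu$ is a nonzero integer linear form in the arguments of the pairs. In both cases, the set where $|1-\lambda^\nu|<|\nu|^{-n-1}$ locally has measure $O(|\nu|^{-n-1})$. This is summable over $\nu\in\mathbb Z^n\setminus\{0\}$, which proves (C.1). In particular, the poles are distinct and nonresonant, meaning that $\lambda^\alpha\ne\lambda_a$ for $|\alpha|\ge2$.

### C.2. The determinant

Fix such a $\theta$ and let $r=0$. Seek formal series $(h,h^u,h^q)(\xi)$ with linear parts $(S\xi,-KS\xi,PS\xi)$ such that $(x_t,u_t,q_t)=(h,h^u,h^q)(\Lambda^t\xi)$ solves (A.1). Write $h=\sum_\alpha h_\alpha\xi^\alpha$.

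The coefficients of $\xi^\alpha$ satisfy (A.2), with the time shift replaced by multiplication by $\lambda^\alpha$. The forcing consists of products of at least two coefficients whose orders sum to $|\alpha|$. The matrices $I-\gamma\lambda^\alpha F^\top$, $G$ and $\lambda^\alpha I-F$ are invertible, so the series are unique.

By induction, the coefficients of order $\alpha$ are polynomials of degree at most $c(2|\alpha|-1)$ in the entries of $S,S^{-1},K,P,B,G^{-1}$ and $\omega$. These entries are rational in $z$. They have a common polynomial denominator $\Delta(T,K,C)$ that is nonzero wherever $T$, $P$ and $G$ are invertible.

Call $\sum_aa\,\alpha_a\bmod p$ the *class* of $\alpha$. For $M\ge1$, select in each class the $M$ nonzero indices with the smallest values $\alpha\cdot\chi$, breaking ties lexicographically. Let $I$ be the resulting set of $d=pM$ indices.

Increasing $\alpha_1$ cycles through the classes, so each class has asymptotic share $1/p$ in (8). The $j$-th index of a class thus satisfies $\alpha\cdot\chi\sim\kappa(pj)^{1/n}$, and $k=\max_I|\alpha|$ is of order $d^{1/n}$. Define the $d\times d$ matrix
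$$W_M=\big[(Ch_\alpha)_l\,(\lambda^\alpha)^{j-1}\big]_{\alpha\in I;\ 1\le j\le M,\ 1\le l\le p}.$$
We claim that, for almost all real $(\theta,z)$,
$$|\det W_M|\ge\exp\big(-(1+o(1))\Gamma(d)\big). \tag{C.2}$$

### C.3. One explicit system

Let congruences be modulo $p$. Define $z^\circ$ by
$$T=T_0^{-1},\qquad K=0,\qquad C_{la}=\mathbf 1_{a\equiv l},\qquad\omega^\circ_a(x)=-\sum_{a'+a''\equiv a}x_{a'}x_{a''}.$$
Then $F=\Lambda$ and $P_{aa'}=\mathbf 1_{a\equiv a'}/(1-\gamma\lambda_a\lambda_{a'})$. This matrix is invertible by Cauchy's determinant formula. Moreover, $B=0$ and $G=R$, so $\Delta(z^\circ)\ne0$.

Take $g=0$ for the moment. Then $h(\Lambda\xi)=\Lambda h(\xi)+\omega^\circ(h(\xi))$. By induction, $(h_\alpha)_a=0$ unless $a$ is congruent to the class of $\alpha$. If $\alpha$ has class $l$, then $Ch_\alpha$ is therefore a scalar $e_\alpha$ times the $l$-th unit vector. These scalars satisfy $e_\alpha=1$ for $|\alpha|=1$, and otherwise
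$$e_\alpha=\Big(\sum_{a\equiv l}\frac1{\lambda_a-\lambda^\alpha}\Big)\sum_{\substack{\beta+\beta'=\alpha\\ \beta,\beta'\ne0}}e_\beta e_{\beta'} . \tag{C.3}$$
The first sum is nonempty because $p\le n$.

The functions $e_\alpha$ are holomorphic on the set of complex $\theta$ with nonresonant poles $0<|\lambda_a|<1$. This set is connected, since the resonances form a locally finite union of hypersurfaces. On each compact subset, the first factor in (C.3) is bounded uniformly in $\alpha$. The series $\sum e_\alpha\xi^\alpha$ is then majorized by the analytic solution of $Y=\sum_a\xi_a+cY^2$ with $Y(0)=0$, so $|e_\alpha|\le e^{O(|\alpha|)}$.

At $\lambda=(\frac12,\dots,\frac12)$, (C.3) gives $e_\alpha\ge1$. Enumerating the indices by degree, Lemma 6 yields
$$|e_\alpha|\ge e^{-O(|\alpha|\ln(2|\alpha|))}\qquad\text{for almost every real }\theta.$$

For this system, $W_M$ splits into $p$ Vandermonde blocks with nodes $\lambda^\alpha$ and row factors $e_\alpha$. Call its determinant $D_M$. By (C.1),
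$$\ln|D_M|\ge-(1+o(1))\,p\sum_{j=1}^M(M-j)\,\kappa(pj)^{1/n}-O\big((d^2+dk)\ln d\big)=-(1+o(1))\Gamma(d). \tag{C.4}$$

### C.4. Transfer to almost every system

Fix $\theta$ with these properties and restore $g$. In $z^\circ$, replace $\omega^\circ$ by $s\omega^\circ$ with $s\in\mathbb C$. By induction, the series coefficients of order $\alpha$ have degree at most $|\alpha|-1$ in $s$, and the terms involving $g$ have degree at most $|\alpha|-2$. Hence the coefficient of $s^{\sum_I(|\alpha|-1)}$ in $\det W_M$ is $D_M$. By Cauchy's estimate, $|\det W_M|\ge|D_M|$ somewhere on the circle $|s|=1$.

For a suitable $w=O(dk)$, the function $\Delta^w\det W_M$ is a polynomial in $z$ of degree $O(dk)$. On a fixed polydisc containing the above circle, its maximum is at least $|\Delta(z^\circ)|^w|D_M|$. After division by this maximum, it is at most $e^{O(dk)}$ on each compact set, by Bernstein's growth inequality for polynomials. Lemma 6 with $\nu=M$ gives
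$$|\det W_M|\ge|D_M|\,e^{-O(dk\ln(d+1))}\qquad\text{for almost every real }z.$$
All constructions are measurable in $\theta$. Fubini's theorem and (C.4) now prove (C.2).

### C.5. From the determinant to the control law

Fix a real system that satisfies (C.2) and whose first column of $B$ is nonzero. Write $\varphi=\varphi(\cdot\,;0)$. Poincaré's theorem [18, §25] states that a holomorphic germ with nonresonant eigenvalues $0<|\lambda_a|<1$ is holomorphically conjugate to its linear part. So there is a convergent $h$ with $\varphi\circ h=h\circ\Lambda$ and $Dh(0)=S$.

The triple $(h,\pi\circ h,\nabla V\circ h)$ solves the equations of Section C.2, so this is the same series $h$. Consequently, $y_{j,l}(h(\xi))=C_lh(\Lambda^{j-1}\xi)$. Column $(j,l)$ of $W_M$ thus consists of Taylor coefficients of $y_{j,l}\circ h$ of order at most $k$. This description is independent of the state coordinates.

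By (3), the control law depends on a function $y$ through $\mathcal Dy=Q_{uu}^{-1}f_u^\top(\nabla y)\circ\varphi$. Multiply $\mathcal Dy$ by $Q_{uu}$, compose with $\varphi^{-1}$ and take the first component. The result is the derivative of $y$ along a fixed analytic vector field, which is nonzero at the origin. Choose analytic coordinates $\zeta$ in which this field is $\partial/\partial\zeta_1$.

The $k$-jet of $y$ is now determined linearly by the $k$-jet of $\mathcal Dy$ and by the $d_0=O(k^{n-1})$ coefficients of the $k$-jet of $y$ on $\zeta_1=0$. Each operation involved is an integration, a multiplication by a fixed analytic function, or a composition with a fixed analytic germ. By Cauchy's estimate, it acts on $k$-jets by a matrix with entries of size at most $e^{O(k)}$. Therefore,
$$W_M=\Xi\begin{bmatrix}\mathcal J_0\\ \mathcal J_1\end{bmatrix}.$$
Here, $\mathcal J_0$ is the part of $\mathcal J(0)$ with $|\beta|\le k$ and $j\le M$, with column $(j,l)$ divided by $\gamma^j$. The matrix $\mathcal J_1$ has $d_0$ rows. All dimensions are $O(d)$, and all entries are at most $e^{O(k)}$ in modulus.

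Let $i\le d-d_0$. Every $d\times d$ minor of the stacked matrix contains at least $i$ rows of $\mathcal J_0$. The Cauchy–Binet formula and Laplace expansion along $i$ such rows give an $i\times i$ minor of $\mathcal J_0$ of modulus at least $|\det W_M|\,e^{-O(dk)}$. Restoring the factors $\gamma^j$ costs $e^{-O(d^2)}$.

Given a large $i$, choose the least $M$ with $pM-d_0\ge i$. Then $M=i/p+O(i^{1-1/n})$ and $\Gamma(d)\sim\Gamma(i)$. The lemma follows from (C.2). ∎

## Appendix D. Proof of Lemma 4

Part (a) follows the method of [14], but we need the explicit dependence on $D$. We use Milnor's bound [19]: a real algebraic subset of $\mathbb R^s$ defined by equations of degree at most $q$ has at most $(2q)^s$ connected components.

**(a)** Regard $\Psi$ as a map on the torus $\mathbb T=\{(z,z')\in\mathbb R^{2D}:z_a^2+z_a'^2=1\text{ for all }a\}$ that depends only on $z$. The image $Y$ is unchanged. Let $\Psi_I$ consist of $i$ components of $\Psi$, where $1\le i\le D$. We first show that
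$$\operatorname{vol}_i\Psi_I(\mathbb T)\le Z^{cD}v_i . \tag{D.1}$$

Let $\mathbb T^\circ$ be the open subset on which $\Psi_I|_{\mathbb T}$ is a submersion. For $e\in\mathbb R^{2D}$, let $\mathcal W_e\subset\mathbb T$ be the set where $e$ and the gradients of the torus equations and of $\Psi_I$ are linearly dependent. It is defined by equations of degree at most $2D\nu$.

The pairs $(\zeta,e)$ with $\zeta\in\mathcal W_e\cap\mathbb T^\circ$ form a vector bundle of total dimension $2D+i$. By Sard's theorem, we can fix $e$ such that $\mathcal W^\circ=\mathcal W_e\cap\mathbb T^\circ$ is an $i$-dimensional manifold or empty. It meets every nonempty regular fiber of $\Psi_I$, namely at a maximizer of $e\cdot\zeta$.

Under any coordinate projection of $\mathcal W^\circ$ to $\mathbb R^i$, the preimages of a regular value are isolated points of an algebraic set. Their number is at most $(4D\nu)^{2D}$. Summing the area formula over these projections gives
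$$\operatorname{vol}_i\mathcal W^\circ\le\binom{2D}{i}2^i(4D\nu)^{2D}.$$
By the Cauchy–Binet formula, $\Psi_I$ expands $i$-dimensional volume by at most $2^Dv_i$. The critical values form a null set, so (D.1) follows.

Now take a uniformly translated cubic grid of mesh $\varepsilon$ in $\mathbb R^{D'}$. In each closed cell that meets $Y$, choose a face of least dimension that meets $Y$. One point of $Y$ from each chosen face gives an $\varepsilon$-net.

The set $Y$ misses the relative boundary of a chosen face. If $\Pi$ is the affine plane spanned by this face, its preimage therefore contains a whole connected component of $\mathbb T\cap\Psi^{-1}(\Pi)$. Different faces spanning $\Pi$ give different components. Hence each plane carries at most $(4\nu)^{2D}$ chosen faces.

The expected number of grid planes that fix the coordinates $I$ and meet $Y$ is $\varepsilon^{-i}\operatorname{vol}_i\Psi_I(\mathbb T)$. It equals $1$ for $i=0$ and vanishes for $i>D$. There are at most $(D'+1)^D$ sets $I$ with $i\le D$. By (D.1), some translation satisfies (a).

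**(b)** Let $v_i>0$ and $i\ge1$. Choose a minor and a point at which $v_i$ is attained. Freeze the other variables and drop the other components, which gives a map $\psi:[-1,1]^i\to\mathbb R^i$. By Markov's inequality, the partial derivatives of $\det D\psi$ are at most $(i\nu)^2v_i$ in modulus. Hence $|\det D\psi|\ge v_i/2$ on a subcube of side $s=1/(2i^3\nu^2)$.

By Bézout's theorem, each value has at most $\nu^i$ nondegenerate preimages. The image of the subcube therefore has volume at least $s^iv_i/(2\nu^i)$. A set of diameter at most $\varepsilon$ in $\mathbb R^i$ has volume at most $\varepsilon^i$, which proves (b).

**(c)** On the same subcube, Cramer's rule gives $\|(D\psi)^{-1}\|_\infty\le2iv_{i-1}/v_i$. Let $z_0$ be its center, and let $|y|_\infty=sv_i/(8iv_{i-1})$. The solution of $\dot z=D\psi(z)^{-1}y$ starting at $z_0$ stays in the subcube up to time $1$. Its endpoint $z(y)$ is continuous in $y$ and satisfies $\psi(z(y))=\psi(z_0)+y$.

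By the Borsuk–Ulam theorem, a continuous map to $\mathbb R^{i-1}$ takes the same value at $z(y)$ and $z(-y)$ for some such $y$. Their images are at least $2|y|_\infty$ apart. ∎

## Appendix E. Proof of the Upper Bound in (10)

For almost every system, the poles are nonzero, distinct and nonresonant. Let $h$ be the linearizing map of Section C.5, and let $\bar x_t=\varphi_{0,t}(0)=O(\delta)$. At time $t$, use the coordinates $z=h^{-1}(x)-h^{-1}(\bar x_t)$. In these coordinates, $\varphi_t$ fixes the origin and equals $\Lambda z+O(\delta)$ on a fixed polydisc. Every optimal trajectory that starts in $X$ at time $1$ satisfies $z_t=O(\mu^t)$ for $t\ge t_0$, with a fixed $t_0$.

*Adapted coordinates.* Fix $k_0$ with $\mu^{k_0}<\min_a|\lambda_a|$. Choose $\tau_a\in(|\lambda_a|,|\lambda_a|^{1-\eta})$ different from all $|\lambda^\alpha|$, with equal values for conjugate poles. Consider polynomials of degree at most $k_0$ without constant term. Let $\mathcal K_t$ act on them by composition with $\varphi_t$ and truncation. Then $\mathcal K_t=\operatorname{diag}(\lambda^\alpha)+O(\delta)$.

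For each $a$, solve $y_t=\mathcal K_ty_{t+1}$ for $t_0\le t<M$, subject to two boundary conditions:

- The coefficients of $y_M$ with $|\lambda^\alpha|<\tau_a$ equal those of the coordinate function $z_a$.
- The coefficients of $y_{t_0}$ with $|\lambda^\alpha|>\tau_a$ vanish.

Use the norm $\max_t\tau_a^{t-M}\|y_t\|$. For the diagonal matrix, the inhomogeneous problem has an inverse bounded independently of $M$. This follows by summing geometric series, backward for the first group of coefficients and forward for the second. For small $\delta$, a Neumann series then gives a unique solution that is continuous in $r$ and satisfies
$$\|y_t\|=O(\tau_a^{M-t}),\qquad\zeta_a:=y_M=z_a+O(\delta).$$

Along an optimal trajectory, the truncation error is
$$y_{t+1}(z_{t+1})-y_t(z_t)=O(\tau_a^{M-t}\mu^{k_0t}).$$
Summation gives $\zeta_a(z_M)=O(\tau_a^M)$. For small $\delta$, the functions $\zeta_1,\dots,\zeta_n$ form a chart of fixed size.

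*Features.* Take $M=\lceil(n/p)^{1/(n+1)}(L/\kappa)^{n/(n+1)}\rceil$. Expand $V(\cdot\,;\sigma^Mr)$ in the chart $\zeta$, and keep the monomials with $\tau^{M\alpha}\ge\varepsilon^{1+\eta}$. At the endpoint of an optimal trajectory, an omitted term is at most
$$c^{|\alpha|+1}\tau^{M\alpha}\le\varepsilon^{1+\eta/2}\,c^{|\alpha|+1}\tau^{sM\alpha},\qquad s=\frac{\eta}{2(1+\eta)}.$$
As $M\to\infty$, the omitted terms sum to $O(\varepsilon^{1+\eta/2})$.

Let $E(r)$ consist of $r_1,\dots,r_{M-1}$, the point $\bar x_M$, the $O(1)$ coefficients of $\zeta$ and the retained Taylor coefficients. Complex conjugation permutes the $\zeta_a$, so one real number per retained monomial suffices. By (8), the number of features is at most
$$pM+(1+O(\eta))\Big(\frac{L}{\kappa M}\Big)^n+O(1)=(1+O(\eta))\,(n+1)^{1/(n+1)}d_* .$$

*Accuracy.* Suppose $E(r)=E(r')$. Use the optimal trajectory for one reference as a competitor for the other up to time $M$. This shows that $V(\cdot\,;\sigma r)$ and $V(\cdot\,;\sigma r')$ differ by $O(\varepsilon^{1+\eta/2})$ on $X$. By (4), their gradients differ by $o(\varepsilon)$ there. Hence $Q_u(x,\pi(x;r);r')=o(\varepsilon)$, and strong convexity gives $|\pi(x;r)-\pi(x;r')|\le\varepsilon$. The controller may therefore use the optimal law of any reference with the given features. ∎
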